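# Shapley Payoffs in Peer-Assisted Services with Many Content Providers: Blocking and Segregation under Regular Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Yi proved that the Shapley payoff of a peer-assisted service lies outside the core when some provider is noncontributing. This covers concave costs, and they left non-concave costs open. Their conclusion also does not imply that any group gains by leaving and applying the same payoff rule. We address both points in their fluid model when the number $m$ of providers is large and the costs are regular at the market-clearing price of a peer. First, the largest violation of the core is an explicit multiple of $\log m$, up to $O(1)$. The coefficient measures the dispersion of a curvature index of the costs. Second, suppose there are finitely many provider types, each forming a positive fraction of the market. If one type is noncontributing, or two contributing types have different indices, the grand coalition is blocked under the Aumann-Drèze payoff itself. Third, for at least two types, all contributing, with convex costs, sublinear savings and explicit nondegeneracy conditions, exactly one stable coalition structure pays all peers equally. It has one coalition per type. Under the same conditions, every stable structure is segregated by type up to $O(\sqrt{m\log m})$ providers.

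## I. Introduction

### A. Motivation

In a peer-assisted service, users lend resources to content providers and receive part of the resulting cost reduction. The Shapley value is a standard way to divide that reduction. The division is useful only if the participants stay together once it is announced.

For several providers and a continuum of identical peers, Cho and Yi [1, Theorem 2] proved the following. If removing some provider does not lower the total cost reduction, then the Shapley payoff is not in the core. Such a *noncontributing* provider exists whenever there are at least two providers and all costs are concave.

Three questions remain.

1. What happens with non-concave costs, when every provider may contribute? Core membership in this case is posed as an open problem in [1, Section IV-B]. One would also like to know the size of any violation.
2. Does anyone gain by leaving? A core violation lets the departing group divide its worth freely. In the coalition formation model of [1], the group must use the Shapley rule again, and this may leave some member worse off.
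3. If the grand coalition breaks, what replaces it? A four-player example in [1, Section V-B] has no stable structure, and the behavior of large systems is left unresolved there.

We answer these questions for large markets with regular costs. In such markets every large coalition that pays its peers about the competitive price gives its providers about their competitive profits. Stability is therefore decided by the correction terms, and we compute them.

### B. Related Work

Misra *et al.* [2] introduced the fluid Shapley value for peer-assisted services and showed that it lies in the core for one provider with a concave cost. The multi-provider model and payoff formula used here come from [1], which is the closest earlier work. The payoff rule for coalition structures is that of Aumann and Drèze [3], and the stability notion is that of Hart and Kurz [4].

Shapley [5] proved that the value converges to the competitive payoff in smooth replicated markets; see [6] for a recent result of this kind. Wooders and Zame [7] showed that the value of a large game lies in an approximate core. These results describe the limit and do not decide exact stability along the way. Kargin [8] found examples of large markets in which the variance of a marginal contribution has order $(\log m)/m$. Tamine *et al.* [9] obtained the leading term of the value in large data-valuation games by expanding marginal contributions. Our expansion follows the same general approach.

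Pycia [10] relates stability-inducing sharing rules to assortative matching. Our uniqueness argument adapts the top-coalition induction of Banerjee, Konishi and Sönmez [11], and one lemma uses the potential of Hart and Mas-Colell [12].

### C. Main Contributions and Organization

Section II describes the model. All our theorems concern its fluid version and sufficiently many providers.

1. In Section III we define regular costs and expand the payoffs of a large coalition to second order (Theorem 1). Regular costs need not be globally convex or concave.
2. In Section IV we determine the core deficit of a regular market up to $O(1)$ (Theorem 2). For markets with finitely many well-represented types, we strengthen the conclusion of [1, Theorem 2] from a core violation to Hart-Kurz blocking. We also prove blocking without any noncontributing provider, when two types have different curvature indices (Theorem 3).
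3. In Section V we treat such markets with convex, nondegenerate costs. A stable structure exists. With at least two types, it is unique among the stable structures that pay all peers equally. All stable structures are nearly segregated (Theorem 4).

Section VI verifies the hypotheses for power-law savings. The theorems are proved in the Appendix.

## II. Preliminaries

### A. The Fluid Game

There is a set $Z$ of $m$ providers and a mass $X$ of identical peers. The normalization $X=1$ of [1] differs from ours only by a choice of unit.

Provider $p$ has cost $\Omega_p(x)$ when assisted by a mass $x$ of peers. Its *saving* is $f_p(x)=\Omega_p(0)-\Omega_p(x)$, so convex costs correspond to concave savings. Savings are defined on $[0,\infty)$, although only their values on $[0,X]$ enter the game. They are continuous, nondecreasing, not identically zero, and locally Lipschitz on $(0,\infty)$. We assume $f_p'(x)\le C_0(1+1/x)$ almost everywhere, for some constant $C_0$.

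A coalition $(T,x)$ consists of a provider set $T$ and a mass $x$ of peers. Its worth is

$$F_T(x)=\max\Big\{\sum_{p\in T}f_p(x_p):\ x_p\ge0,\ \sum_{p\in T}x_p\le x\Big\},\qquad F_\emptyset=0 .$$

### B. The Aumann-Drèze Payoff

Let $T_u$ contain each member of $T$ independently with probability $u$. We write $S+p$ and $S-p$ for $S\cup\{p\}$ and $S\setminus\{p\}$. The fluid Aumann-Drèze (A-D) payoffs of [1, Theorem 1], which we take as the definition, are

$$
\begin{aligned}
\varphi_p(T,x)&=\int_0^1\mathsf E\big[F_{T_u+p}(ux)-F_{T_u-p}(ux)\big]\,du,\\
\omega(T,x)&=\int_0^1\mathsf E\,F'_{T_u}(ux)\,du .
\end{aligned}\tag{1}
$$

Provider $p\in T$ receives $\varphi_p$. We call $\omega$, the payoff per unit mass of peers, the *wage*. The Shapley payoff is the A-D payoff of the grand coalition $(Z,X)$. Primes on $\varphi_p$ and $\omega$ denote derivatives in $x$.

**Lemma 1 (Basic Identities).** We have $F_S'(x)\le C_0(1+|S|/x)$ almost everywhere. For $x>0$, the wage is continuous in $x$, and

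$$\sum_{p\in T}\varphi_p(T,x)+x\,\omega(T,x)=F_T(x),\tag{2}$$

$$\varphi_p'(T,x)=\omega(T,x)-\omega(T-p,x)=\int_0^1u\,\mathsf E\big[F'_{T_u+p}(ux)-F'_{T_u-p}(ux)\big]du .\tag{3}$$

If the savings are concave, then $\omega(T,\cdot)$ is nonincreasing and $\varphi_p'>0$.

Identities (2) and (3) are the efficiency and fairness relations used in [1].

*Proof.* Scaling an optimal allocation by $\tau\in(0,1)$ gives

$$0\le F_S(x)-F_S(\tau x)\le C_0\big((1-\tau)x+|S|\log(1/\tau)\big).$$

So $F_S$ is locally Lipschitz on $(0,\infty)$ with the stated bound. Continuity of $\omega$ follows by substituting $v=ux$ in (1). For (2), integrate the derivative of $u\mapsto\mathsf E F_{T_u}(ux)$. For (3), differentiate $\varphi_p$ under the integral, and condition on whether $p\in T_u$ in the formula for $\omega$.

If the savings are concave, so is every $F_S$, and hence $\omega(T,\cdot)$ is nonincreasing. Let $p\notin S$ receive $y$ in an optimal allocation for $F_{S+p}(x)$. For $h>0$,

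$$F_{S+p}(x+h)-F_{S+p}(x)\ge F_S(x-y+h)-F_S(x-y)\ge F_S(x+h)-F_S(x).$$

Thus the difference inside (3) is nonnegative. It is positive when $T_u-p=\emptyset$ and $u$ is small. ∎

### C. Two Notions of Stability

**Definition 1 (Core Deficit).** The core deficit of the Shapley payoff is

$$\Delta=\max_{T\subseteq Z,\ 0\le x\le X}\Big\{F_T(x)-\sum_{p\in T}\varphi_p(Z,X)-x\,\omega(Z,X)\Big\}.$$

The Shapley payoff lies in the core exactly when $\Delta=0$.

A *coalition structure* partitions $Z$ and assigns a mass of peers to each part, with total mass at most $X$. Each coalition pays by (1), and unassigned peers receive zero. We do not distinguish structures that differ only by relabeling peers.

**Definition 2 (Stable Structure [1], [4]).** A coalition $(T,x)$ with $x>0$ *blocks* a structure if both of the following hold:

- each $p\in T$ is currently paid less than $\varphi_p(T,x)$;
- the peers currently paid less than $\omega(T,x)$ have mass at least $x$.

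A structure is *stable* if no coalition blocks it.

If the grand coalition is blocked, then $\Delta>0$. The converse fails, even under the hypothesis of [1, Theorem 2]. Take $m\ge2$ and $f_p(x)=x$ for all $p$. Every provider is noncontributing, so $\Delta>0$. But $\omega(T,x)=|T|/(|T|+1)$, so no coalition offers the peers a higher wage than the grand coalition does.

## III. Payoffs in Large Coalitions

### A. Regular Markets

Fix a price $\lambda>0$. For $\delta\in(0,\lambda)$, put $I_j=[\lambda-2^{-j}\delta,\ \lambda+2^{-j}\delta]$.

**Definition 3 (Regularity).** A family $\mathcal F$ of savings is *regular* at $\lambda$ if there are $\delta$ and $C_0$ such that every $f\in\mathcal F$ satisfies the following.

- **(R1)** $f'(x)\le C_0(1+1/x)$ almost everywhere, $f(1)\le C_0$, and $f(C_0)\ge1/C_0$.
- **(R2)** For $\mu\in I_0$, the function $f(x)-\mu x$ has a unique maximizer $y(\mu)\ge0$. Either $y\equiv0$ on $I_0$, or $y$ has $C^3$ norm at most $C_0$ and satisfies $y\ge1/C_0$ and $-y'\ge1/C_0$.

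We call $f$ *idle* in the first case of (R2) and *active* in the second.

For a finite family, regularity can be checked at the single price $\lambda$. By compactness and the implicit function theorem, it suffices that each member satisfy one of two conditions:

- $\sup_{x>0}f(x)/x<\lambda$;
- $\limsup_{x\to\infty}f(x)/x<\lambda$, and $f(x)-\lambda x$ has a unique maximizer $y>0$, near which $f$ is $C^4$ with $f''(y)<0$.

Write $\pi_p(\mu)=\sup_{x\ge0}(f_p(x)-\mu x)$ for the competitive profit, and put $Y_T=\sum_{p\in T}y_p$. On $I_0$ we have $\pi_p'=-y_p$ and

$$F_T(x)\le\sum_{p\in T}\pi_p(\mu)+\mu x,\qquad\text{with equality at }x=Y_T(\mu).\tag{4}$$

If $T$ has an active member, it follows that $F_T'(Y_T(\mu))=\mu$ in the interior of $I_0$.

**Definition 4 (Regular and Typed Markets).** Fix a regular family $\mathcal F$ and $\varepsilon>0$. A market is *regular* if all savings belong to $\mathcal F$, at least $\varepsilon m$ providers are active, and $X=Y_Z(\lambda)$. It is *typed* if, in addition, $\mathcal F=\{f_1,\dots,f_k\}$ and each set $Z_i$ of providers with saving $f_i$ has at least $\varepsilon m$ members.

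The condition on $X$ says that $\lambda$ clears the market. By (4), the idle providers are exactly the noncontributing providers of [1].

Below, $c$ and $C$ are positive constants that may change from line to line. They, the constants in $O(\cdot)$, and the meaning of "large" depend only on $\mathcal F,\lambda,\varepsilon$ and parameters explicitly fixed.

### B. Second-Order A-D Payoff

At a price $\mu\in I_0$, define

$$a_p=-y_p',\qquad A_T=\sum_{p\in T}a_p,\qquad V_T=\sum_{p\in T}y_p^2,\qquad \kappa_T=V_T/A_T .$$

The *index* of an active provider is

$$\kappa_p=y_p^2/a_p=y_p^2\,\Omega_p''(y_p).$$

For an idle provider, put $\kappa_p=0$. Then $\kappa_T$ is the mean index in $T$ with weights $a_p$. Finally, put

$$d_p(T)=\frac{a_p}{2A_T}(\kappa_T-\kappa_p),\qquad
\beta_T=\frac{V_TY_T''}{2A_T^3}-\frac{\sum_{p\in T}a_py_p}{A_T^2}.$$

Note that $\sum_{p\in T}d_p(T)=0$.

**Theorem 1 (Second-Order A-D Payoff).** Let $T$ consist of $t$ providers with savings in a regular family, at least $\varepsilon t$ of them active. Let $\mu\in I_1$ and $x=Y_T(\mu)$. For large $t$, uniformly in $T$, $p\in T$ and $\mu$,

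$$\omega(T,x)=\mu+\beta_T\log t+O(1/t),\tag{5}$$

$$\varphi_p(T,x)=\pi_p\big(\omega(T,x)\big)+d_p(T)\log t+O(1/t).\tag{6}$$

Here $\beta_T$ and $d_p(T)$ are evaluated at $\mu$, and both are $O(1/t)$.

The proof is in Appendix A. Formula (6) compares a provider's payoff with what it could earn by hiring peers at the coalition's own wage. By that measure, the A-D rule moves money from providers of high index to providers of low index.

## IV. Instability of the Grand Coalition

In this section the coefficients are evaluated at $\lambda$. Both theorems are proved in Appendix B.

### A. Size of the Core Violation

**Theorem 2 (Logarithmic Core Deficit).** In a regular market, as $m\to\infty$,

$$\Delta=\frac{\log m}{4}\sum_{p\in Z}\frac{a_p}{A_Z}\,|\kappa_p-\kappa_Z|+O(1).$$

In particular, if the sum is bounded away from zero, the Shapley payoff is outside the core for all large $m$.

The providers may all have different costs here, and none of them needs to be noncontributing.

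### B. Blocking under the A-D Payoff

**Theorem 3 (The Grand Coalition Is Blocked).** For all large $m$, the grand coalition of a regular market is blocked in each of the following cases.

(i) The market is typed and has an idle type.

(ii) The market is typed and has two active types with different indices.

(iii) For a fixed $\varepsilon'>0$, some set $T$ of at least $\varepsilon'm$ active providers satisfies $Y_T(\lambda)\le(1-\varepsilon')X$ and $d_p(T)\ge d_p(Z)+\varepsilon'/m$ for all $p\in T$.

In cases (i) and (ii), the blocking providers can be chosen from a single type.

Case (i) strengthens the conclusion of [1, Theorem 2] in large typed markets. Case (ii) gives the same stronger conclusion in markets to which that theorem does not apply. Case (iii) shows that the blocking providers need not have identical costs.

## V. Stable Coalition Structures

We now consider typed markets satisfying three conditions.

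- **(C1)** Every type is active. Each $f_i$ is concave, and $f_i(x)/x\to0$ as $x\to\infty$.
- **(C2)** At the price $\lambda$, the indices $\kappa_1,\dots,\kappa_k$ are distinct, and each number $\gamma_i=y_if_i''(y_i)+\tfrac12y_i^2f_i'''(y_i)$ is nonzero.
- **(C3)** For no nonempty finite collection $T$ of providers of these types does $(T,Y_T(\lambda))$ pay exactly $\lambda$ to the peers and $\pi_p(\lambda)$ to every $p\in T$.

Condition (C3) excludes only coincidences. Replace each $f_i$ by $f_i+\sigma\min(x,b)$, where $\sigma\ge0$ and $b>0$ lies below all values of the $y_i$ on $I_0$. This preserves (C1) and (C2). Raising $\sigma$ weakly raises each provider's demand at every price, and hence every $F_S'$. For a singleton $S$, the increase is strict on $(0,b)$. Thus $\omega(T,Y_T(\lambda))$ is strictly increasing in $\sigma$, and (C3) fails for at most countably many $\sigma$.

Call a structure *open* if all peers receive the same payoff. This models peers who move freely between coalitions, as in [1, Example 1].

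**Theorem 4 (Segregation by Type).** In a typed market satisfying (C1)–(C3), the following hold for all large $m$.

(a) There is a stable open structure whose provider sets are $Z_1,\dots,Z_k$. Its wage is $\lambda+O((\log m)/m)$, and its total worth is $F_Z(X)-O((\log m)^2/m)$.

(b) If $k\ge2$, this is the only stable open structure.

(c) In every stable structure, open or not, one can disregard $O(\sqrt{m\log m})$ providers so that the remaining providers of each coalition have a single type.

The proof is in Appendices C and D. At a given wage, a provider in a large one-type coalition gains when another of its type joins, and loses when a provider of lower index joins. The type of highest index therefore gathers and excludes the others. The next type then does the same.

For $k=1$, part (a) says that the grand coalition is stable. So Theorem 3 cannot hold without some heterogeneity.

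## VI. Application to Power-Law Savings

Fix $\alpha\in(0,1)$ and distinct positive numbers $r_1,\dots,r_k$, with $k\ge2$. A provider of type $i$ has an audience of size $r_i$ and saving

$$f_i(x)=r_i(x/r_i)^\alpha .$$

All providers thus use the same technology and differ only in size. Write $r(S)=\sum_{p\in S}r_p$. Let $X=r(Z)$, and let each type have at least $\varepsilon m$ providers. Then $F_S(x)=r(S)^{1-\alpha}x^\alpha$, and

$$\lambda=\alpha,\qquad y_i=r_i,\qquad \kappa_i=\alpha(1-\alpha)r_i,\qquad \gamma_i=-\tfrac12\alpha^2(1-\alpha).$$

So (C1) and (C2) hold. Condition (C3) follows from the strict Jensen inequality:

$$\omega(T,r(T))=\alpha\int_0^1\mathsf E\Big[\Big(\frac{r(T_u)}{u\,r(T)}\Big)^{1-\alpha}\Big]du<\alpha .$$

Every provider contributes. Nevertheless, for every such choice of parameters and all large $m$, the grand coalition is blocked, and the only stable open structure groups the providers by size. For $\alpha=1/2$ and equally many providers of sizes $1$ and $4$, Theorem 2 gives $\Delta=\frac3{50}\log m+O(1)$.

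## VII. Concluding Remarks and Future Work

In large regular markets, the index $y^2\Omega''(y)$ determines the logarithmic term of the core deficit. Under (C1)–(C3), it also drives the separation of providers by type.

These results are asymptotic, and we have not computed the threshold on $m$. They do not replace [1, Theorem 2] for few providers or for costs that are not regular. We have not determined the stable structures when the indices fill an interval or when the peers are heterogeneous.

## Appendix

### A. Proof of Theorem 1

Drop the subscript $T$ from $A,V,\beta$. Functions of the price are evaluated at $\mu$ unless stated otherwise. Both $A$ and $x$ have order $t$, which gives the bounds on $\beta$ and $d_p(T)$.

**The price in a random subcoalition.** Put $s=ut$ and $S=T_u$, and let $\xi_q$ be the indicator of $q\in S$. Let $\zeta$ denote either $\xi$ or the vector $\xi^\tau$ obtained by replacing $\xi_p$ with $\tau\in[0,1]$. Define $Y_\zeta=\sum_q\zeta_qy_q$ and

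$$R_j=Y_\zeta^{(j)}-uY_T^{(j)}\quad(j=0,1,2),\qquad
\rho=\frac1s\Big(1+\sum_{j=0}^2\big|Y_S^{(j)}-uY_T^{(j)}\big|\Big).$$

Then $R_j=O(s\rho)$. Each difference in $\rho$ is a sum of independent, bounded, centered variables with total variance $O(s)$. Hence $\mathsf E\rho^4=O(s^{-2})$ for $s\ge1$.

Let $G$ be the event that $|S|\le2s$, that $S$ has at least $\varepsilon s/2$ active members, and that $|Y_S-ux|\le c_0s$. For fixed $c_0>0$, Bernstein's inequality gives $\mathsf P(G^c)\le Ce^{-cs}$.

Take $s\ge s_0$, where $s_0$ is a large constant. On $G$ we have $\rho=O(1)$. Also, throughout $I_0$, we have $-Y_\zeta'\ge cs$ and $|Y_\zeta^{(j)}|\le Cs$ for $j\le3$. For $c_0$ small and $s_0$ large, the equation

$$Y_\zeta(\Lambda)=ux$$

therefore has a unique solution in $I_0$, and $h=\Lambda-\mu$ satisfies $|h|\le\delta/4$ and $h=O(\rho)$.

Taylor's formula gives

$$uAh=R_0+R_1h+\tfrac12uY_T''h^2+O(s\rho^3).$$

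Thus $h=R_0/(uA)+O(\rho^2)$. Substituting this back,

$$h=\frac{R_0}{uA}+\frac{R_0R_1}{(uA)^2}+\frac{uY_T''R_0^2}{2(uA)^3}+O(\rho^3).\tag{7}$$

By independence,

$$\mathsf ER_0^2=u(1-u)V+O(1),\qquad \mathsf E[R_0R_1]=-u(1-u)\sum_qa_qy_q+O(1).$$

Moreover, $\mathsf ER_0=0$ for $\zeta=\xi$, and $\mathsf ER_0=(\tau-u)y_p$ for $\zeta=\xi^\tau$.

The explicit terms in (7) have bounded second moments. By Cauchy–Schwarz, their expectations over $G^c$ are $O(e^{-cs})$. Since $\mathsf E\rho^3=O(s^{-3/2})$, we obtain

$$
\begin{aligned}
\mathsf E[h;G]&=\frac{\mathsf ER_0}{uA}+\frac{1-u}{u}\,\beta+O(s^{-3/2}),\\
\mathsf E[h^2;G]&=\frac{1-u}{u}\,\frac V{A^2}+O(s^{-3/2}).
\end{aligned}\tag{8}
$$

We will integrate these using

$$\int_{s_0/t}^1\frac{du}u=\log t+O(1),\qquad\int_{s_0/t}^1s^{-3/2}\,du=O(1/t).$$

**The wage.** On $G$ we have $F_S'(ux)=\mu+h$, with $\zeta=\xi$. Lemma 1 gives $F_S'(ux)\le C(1+|S|/s)$. This bound has bounded mean for all $s>0$ and bounded second moment for $s\ge1$. So the range $s<s_0$ and the event $G^c$ contribute $O(1/t)$ to (1). Integrating (8) proves (5).

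**The providers.** On $G$, write $\Lambda_\tau$ for the solution with $\zeta=\xi^\tau$, and consider

$$\tau\longmapsto\sum_q\xi_q^\tau\pi_q(\Lambda_\tau)+\Lambda_\tau ux .$$

By (4), its values at $0$ and $1$ are $F_{S-p}(ux)$ and $F_{S+p}(ux)$. Its derivative is $\pi_p(\Lambda_\tau)$, because $Y_{\xi^\tau}(\Lambda_\tau)=ux$. Hence

$$F_{S+p}(ux)-F_{S-p}(ux)=\int_0^1\pi_p(\Lambda_\tau)\,d\tau .$$

On or off $G$, the left side lies between $0$ and $f_p(ux)\le C(1+s)$. So the range $s<s_0$ and the event $G^c$ again contribute $O(1/t)$.

Insert $\pi_p(\mu+h)=\pi_p-y_ph+\frac12a_ph^2+O(|h|^3)$, apply (8), and integrate over $\tau$ and $u$:

$$\varphi_p(T,x)=\pi_p(\mu)+\Big(-y_p\beta-\frac{y_p^2}{2A}+\frac{a_pV}{2A^2}\Big)\log t+O(1/t).$$

By (5), $\pi_p(\omega(T,x))=\pi_p(\mu)-y_p\beta\log t+O(1/t)$. Subtracting gives (6). ∎

### B. Proofs of Theorems 2 and 3

Write $\varphi_p=\varphi_p(Z,X)$ and $w=\omega(Z,X)$. By (5), $w=\lambda+O((\log m)/m)$.

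*Proof of Theorem 2.* By (4) and (6),

$$\Delta\le\sum_p(\pi_p(w)-\varphi_p)^+=\log m\sum_p(-d_p(Z))^++O(1).$$

For the reverse bound, take $T=\{p:d_p(Z)<0\}$ and $x=Y_T(\lambda)\le X$. The expression in Definition 1 equals

$$\sum_{p\in T}\big[\pi_p(\lambda)-y_p(\lambda)(w-\lambda)-\varphi_p\big]=\sum_{p\in T}\big[\pi_p(w)-\varphi_p\big]+O\Big(\frac{\log^2m}m\Big).$$

By (6), this matches the upper bound up to $O(1)$. Finally, $\sum_p(-d_p(Z))^+=\frac12\sum_p|d_p(Z)|$, since the $d_p(Z)$ sum to zero. ∎

*Proof of Theorem 3.* Let $T$ consist of at least $cm$ active providers, with $Y_T(\lambda)\le(1-c)X$. By (5) and continuity, there is $\mu=\lambda+O((\log m)/m)$ such that $x=Y_T(\mu)$ gives the wage $w'=w+m^{-2}$. For large $m$ we have $x<X$. The peers of $(T,x)$ gain, so it remains to choose $T$ whose providers gain.

In case (iii), replacing $\lambda$ by $\mu$ changes $d_p(T)$ by $O((\log m)/m^2)$. By (6), each $p\in T$ gains at least $(\varepsilon'\log m-C)/m>0$.

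In case (ii), take all providers of an active type of largest index. Then $d_p(T)=0$, $d_p(Z)\le-c/m$ and $Y_T(\lambda)\le(1-c)X$. So case (iii) applies.

In case (i), every idle provider has $\pi_p(w)=0$. Keeping only the event $Z_u-p=\emptyset$ in (1) and using (R1),

$$\varphi_p\ge\int_0^1(1-u)^{m-1}f_p(uX)\,du\ge\frac{(1-C_0/X)^m}{C_0m}\ge\frac cm .$$

By (2) and (4), $\sum_{p\in Z}(\varphi_p-\pi_p(w))\le0$. There are at least $\varepsilon m$ idle providers. Hence the providers of some active type $i$ are each paid at most $\pi_i(w)-c/m$.

Let $T$ consist of $\lfloor|Z_i|/2\rfloor$ of them. By symmetry, (2) and (4), each receives in $(T,x)$

$$\pi_i(\mu)-(w'-\mu)y_i(\mu)=\pi_i(w)-O\big((\log m)^2/m^2\big).$$

This is a strict gain for large $m$. ∎

### C. Comparing Coalitions at a Given Wage

From now on, assume (C1)–(C3). Number the types so that $\kappa_1>\dots>\kappa_k$. Shrink $\delta$ so that these inequalities and $\gamma_i\ne0$ hold throughout $I_0$.

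Call a provider set *pure* if it has one type. Differentiating $f_i'(y_i(\mu))=\mu$ gives $a_i=-1/f_i''$ and $y_i''=a_i^3f_i'''$. Thus $\beta_T=\gamma_i/t$ for a pure set $T$ of $t$ providers of type $i$.

Put $W_T(\mu)=\omega(T,Y_T(\mu))$. The error in (5) is too large to compare coalitions that differ by one provider. The next lemma supplies that comparison.

**Lemma 2 (Adding One Provider).** For large $t=|T|$, we have $W_T'=1+O(t^{-1/2})$ on $I_1$. For $\mu\in I_2$ and $p\in T$,

$$W_T(\mu)-W_{T-p}(\mu)=O(t^{-3/2}).\tag{9}$$

If $T$ is pure of type $i$, then

$$W_T(\mu)-W_{T-p}(\mu)=-\gamma_i(\mu)\frac{\log t}{t^2}+O(t^{-2}).\tag{10}$$

*Proof.* Let $\mu\in I_1$, $x=Y_T(\mu)$ and $|\tilde x-x|\le C_0$. We first show that

$$\varphi_p'(T,x)=\frac{y_p}A+O(t^{-3/2}),\qquad\varphi_p'(T,\tilde x)-\varphi_p'(T,x)=O(t^{-2}).\tag{11}$$

Use (3) and the notation of Appendix A. For $s<s_0$, the two derivatives in (3) have mean $O(1+1/s)$. For $s\ge s_0$, their expectations over $G^c$ are $O(e^{-cs})$. Since $u\,du=s\,ds/t^2$, these parts contribute $O(t^{-2})$, at both $x$ and $\tilde x$.

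On $G$, implicit differentiation in $\tau$ gives

$$F'_{S+p}(ux)-F'_{S-p}(ux)=\Lambda_1-\Lambda_0=\int_0^1\frac{y_p(\Lambda_\tau)}{-Y'_{\xi^\tau}(\Lambda_\tau)}\,d\tau .\tag{12}$$

The integrand is $\frac{y_p}{uA}(1+O(\rho))$. Multiply by $u$, use $\mathsf E\rho=O(s^{-1/2})$, and integrate. This gives the first part of (11).

For $s_0$ large, the same event $G$ also serves for $\tilde x$. Passing from $x$ to $\tilde x$ moves $\Lambda_\tau$ by $O(u/s)=O(1/t)$. The integrand in (12) has derivative $O(1/s)$ with respect to the price. So $u$ times (12) changes by $O(u/(st))=O(t^{-2})$. This proves the second part.

Differentiating (2) gives

$$x\,\omega'(T,x)=\mu-W_T(\mu)-\sum_{q\in T}\varphi_q'(T,x).\tag{13}$$

By (5) and (11), $\omega'(T,x)=-1/A+O(t^{-3/2})$. Hence $W_T'=-A\omega'=1+O(t^{-1/2})$.

Now let $\mu\in I_2$. By (3),

$$W_T(\mu)-W_{T-p}(\mu)=\int_{x-y_p}^x\omega'(T,\tilde x)\,d\tilde x+\varphi_p'(T,x-y_p).\tag{14}$$

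Each $\tilde x$ in this integral equals $Y_T(\tilde\mu)$ for some $\tilde\mu=\mu+O(1/t)$ in $I_1$. The two terms in (14) are therefore $-y_p/A$ and $y_p/A$, up to $O(t^{-3/2})$. This proves (9).

If $T$ is pure, all the $\varphi_q'$ are equal. Applying (13) at $\tilde x$, together with (5) and (11), yields

$$\tilde x\,\omega'(T,\tilde x)=-\gamma_i(\mu)\frac{\log t}t-t\,\varphi_p'(T,x)+O(1/t).$$

Divide by $\tilde x=ty_p(1+O(1/t))$ and insert the result in (14). By (11), the terms containing $\varphi_p'$ cancel up to $O(t^{-2})$. This leaves (10). ∎

Let $w\in I_3$ and let $t$ be large. By (5) and Lemma 2, there is a unique $\mu_T\in I_2$ with $W_T(\mu_T)=w$, and $\mu_T=w+O((\log t)/t)$. Put $x_T(w)=Y_T(\mu_T)$, which is continuous and strictly decreasing in $w$.

The function $\omega(T,\cdot)$ is nonincreasing, and it is strictly decreasing near $x_T(w)$. So it equals $w$ only at $x_T(w)$, and exceeds $w$ exactly for $0<x<x_T(w)$.

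Let $\psi_i(T,w)$ be the payoff of a type-$i$ provider in $(T,x_T(w))$. When $T$ is pure of size $n$, write $U_i(n,w)$ for this payoff. Define

$$\ell_i(\mu)=\int_w^\mu a_i(\nu)(\nu-w)\,d\nu\ \ge0 .$$

Then $f_i(y_i(\mu))-wy_i(\mu)=\pi_i(w)-\ell_i(\mu)$. For pure $T$ of size $n$, (2) therefore gives

$$U_i(n,w)=\pi_i(w)-\ell_i(\mu_T)=\pi_i(w)-O\big((\log n)^2/n^2\big).\tag{15}$$

**Lemma 3 (Preferences of Providers).** There are constants $n_0$ and $M$ with the following properties, for all $w\in I_3$.

(a) $U_i(n,w)$ is strictly increasing in $n\ge n_0$.

(b) Fix $\eta\in(0,1)$, and let $t=|T|$ be large in terms of $\eta$. Suppose $T$ contains a provider of type $i$, together with $j_+$ providers of higher index and $j_-$ of lower index. Put $j=j_++j_-$. If $j_->Mj_+$ and $n\ge\max(\eta t,\,t-j)$, then

$$\psi_i(T,w)<U_i(n,w).$$

*Proof.* (a) Let $T$ be pure and large, and suppose $\gamma_i>0$. By (5), $\mu_T<w$. By (10), $W_T<W_{T-p}$ on $I_2$. Since $W_T$ is increasing, $\mu_{T-p}<\mu_T<w$. Thus $\ell_i(\mu_T)<\ell_i(\mu_{T-p})$, and (15) applies. If $\gamma_i<0$, the same argument gives $\mu_{T-p}>\mu_T>w$ and the same conclusion.

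(b) For $q\in T$, define

$$e_q=\varphi_q(T,x_T(w))-\pi_q(w)-d_q(T)\log t+\ell_q(\mu_T),$$

with $d_q(T)$ evaluated at $\mu_T$. By (6), $e_q=O(1/t)$. By (2) and $\sum_qd_q(T)=0$, the $e_q$ sum to zero. They take a common value $e_i$ on type $i$, so $te_i=\sum_q(e_i-e_q)=O(j/t)$. Hence

$$\psi_i(T,w)=\pi_i(w)-\ell_i(\mu_T)+d_i(T)\log t+O(j/t^2).$$

Next,

$$d_i(T)=\frac{a_i}{2A_T^2}\sum_{q\in T}a_q(\kappa_q-\kappa_i),$$

and the sum is at most $Cj_+-cj_-$. Choose $M$, independently of $\eta$, so that $j_->Mj_+$ forces $d_i(T)\le-cj/t^2$. For large $t$ we get

$$\psi_i(T,w)\le\pi_i(w)-\ell_i(\mu_T)-c\,\frac{j\log t}{t^2},\qquad j\ge1.\tag{16}$$

If $j>t/2$, the conclusion follows from (15), (16) and $n\ge\eta t$.

If $j\le t/2$, let $T_0$ be the type-$i$ part of $T$. Applying (9) $j$ times and using $W_T'\ge1/2$ gives $\mu_T-\mu_{T_0}=O(jt^{-3/2})$. Between these two prices, $\ell_i'=O((\log t)/t)$. So $\ell_i(\mu_T)-\ell_i(\mu_{T_0})=O(j/t^2)$. Now (16) and part (a) give $\psi_i(T,w)<U_i(t-j,w)\le U_i(n,w)$. ∎

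**Lemma 4 (Small Coalitions).** For each $t_0$ there is $\theta\in(0,\min_i\pi_i(\lambda))$ with the following property. If $0<|T|<t_0$, $x>0$ and $\omega(T,x)\ge\lambda-\theta$, then some $p\in T$ has $\varphi_p(T,x)\le\pi_p(\lambda)-\theta$.

*Proof.* There are finitely many type compositions of such $T$. If the lemma fails, there are a fixed $T$ and masses $x_l>0$ for which

$$\omega(T,x_l)\ge\lambda-o(1),\qquad\varphi_p(T,x_l)\ge\pi_p(\lambda)-o(1)\quad(p\in T)$$

as $l\to\infty$. By (2) and the sublinearity in (C1), the $x_l$ are bounded. A limit point $x$ satisfies $F_T(x)\ge\sum_p\pi_p(\lambda)+\lambda x$. Uniqueness of the maximizers in (R2) forces $x=Y_T(\lambda)>0$.

By continuity, $\omega(T,x)\ge\lambda$ and $\varphi_p(T,x)\ge\pi_p(\lambda)$ for all $p\in T$. By (2) and (4), all these are equalities. This contradicts (C3). ∎

### D. Proof of Theorem 4

We use the following test repeatedly.

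**Blocking test.** Let $w\in I_3$, and let $T$ be a large pure set of type $i$. Suppose all its members are paid less than $U_i(|T|,w)$, and the peers paid at most $w$ have mass at least $x_T(w)$. Then $(T,x)$ blocks for $x$ slightly below $x_T(w)$.

Constants are chosen in this order:

1. $M$ and $n_0$ come from Lemma 3.
2. $\eta\le\min(\varepsilon/2,1/k)$ is small, as specified in the proof of (c).
3. $t_0$ is so large that $\eta t_0\ge n_0$ and the estimates for large coalitions, including Lemma 3(b), hold for $t\ge t_0$.
4. $\theta$ comes from Lemma 4.
5. $D$ is large, as specified in the proof of (c).

We then let $m\to\infty$, and put $n_*=\lceil D\sqrt{m\log m}\rceil$ and $z=C_0n_*$. The *base wage* of a structure is the least $w$ such that the peers paid at most $w$ have mass at least $z$.

**Lemma 5 (Base Wage).** The base wage of a stable structure is $\lambda+o(1)$, uniformly over stable structures.

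*Proof.* For a pure set $T$ of $n$ providers with saving $f$, consider the normalized potential [12]

$$g_n(x)=\int_0^1\frac{\mathsf EF_{T_u}(unx)}{un}\,du=\int_0^1\mathsf E\Big[\frac{|T_u|}{un}\,f\Big(\frac{unx}{|T_u|}\Big)\Big]du,$$

where the bracket is zero if $T_u=\emptyset$. The map $r\mapsto rf(x/r)$ is concave and extends continuously by zero at $r=0$. Jensen's inequality gives $g_n\le f$. The law of large numbers and Fatou's lemma then give $g_n\to f$ pointwise. The functions are nondecreasing and $f$ is continuous, so the convergence is uniform on bounded intervals. Also, $g_n'(x)=\omega(T,nx)$ for $x>0$.

Fix $\sigma>0$. Choose $b$ so that $f_i(x)<\sigma x$ for all $x\ge b$ and all $i$. Then fix $n$ so that $f-g_n\le\sigma$ on $[0,b]$ for every type. Let $w$ be the base wage, and put $\nu=w+\sigma$.

Suppose $\pi_i(\nu)>\sigma$. For type $i$, the function $g_n(x)-\nu x$ attains its maximum at some $x^*\in(0,b)$, and this maximum is at least $\pi_i(\nu)-\sigma$. The pure coalition $(T,nx^*)$ pays the wage $\nu>w$. It gives each provider $f_i(x^*)-\nu x^*\ge\pi_i(\nu)-\sigma$.

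For large $m$ we have $nb\le z$. Stability then implies that fewer than $n$ providers of type $i$ receive less than $\pi_i(\nu)-\sigma$. This conclusion is trivial when $\pi_i(\nu)\le\sigma$.

Put $\Phi(\nu)=\sum_p\pi_p(\nu)+\nu X$. Total payoffs are at most $F_Z(X)=\Phi(\lambda)=O(m)$. The peers receive at least $w(X-z)$, so $w=O(1)$. Adding the lower bounds for peers and providers, and using $\pi_i(\nu)\le\pi_i(\sigma)<\infty$, gives

$$\Phi(\nu)-\Phi(\lambda)\le\sigma(m+X)+o(m).$$

The function $\Phi$ is convex, with $\Phi'(\lambda)=0$ and $\Phi''\ge cm$ on $I_0$. Therefore

$$\min(|w+\sigma-\lambda|,\delta)^2\le C\sigma+o(1),$$

with $C$ independent of $\sigma$. Since $\sigma$ is arbitrary, the lemma follows. ∎

In a stable structure with base wage $w$, call a type-$i$ provider *poor* if it receives less than $U_i(n_*,w)$. A pure set of size $n_*$ has $x_T(w)\le z$. By the blocking test, fewer than $kn_*$ providers are poor.

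Call a coalition *ordinary* if it has at least $t_0$ providers, a positive mass of peers, and a wage in $[w,\lambda+\delta/8]$.

**Lemma 6 (Few Exceptions).** In a stable structure, all but $O(n_*)$ providers belong to ordinary coalitions.

*Proof.* By (15) and Lemma 5, a provider who is not poor receives at least $\pi_p(\lambda)-o(1)\ge c_1>0$. There are three kinds of coalition to count.

*Coalitions with no peers or with a wage below $w$.* Their total peer mass is less than $z$. Choose $b>0$ with $f_i(b)\le c_1/2$ for all $i$. Concavity gives $f_i(x)\le\frac{c_1}2(1+x/b)$. If these coalitions contain $L$ providers, then

$$c_1(L-kn_*)\le\tfrac{c_1}2(L+z/b),$$

so $L=O(n_*)$.

*Coalitions with fewer than $t_0$ providers and a wage of at least $w$.* By Lemma 4, each contains a poor provider. Together they contain at most $t_0kn_*$ providers.

*Coalitions with a wage above $\lambda+\delta/8$.* By (2) and (4), the providers $T$ of such a coalition receive in total at most

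$$\sum_{p\in T}\pi_p(\lambda+\delta/8)\le\sum_{p\in T}\pi_p(\lambda)-c|T|.$$

So at least a fixed positive fraction of them are poor. These coalitions also contain $O(n_*)$ providers. ∎

*Proof of Theorem 4(a).* On $I_3$, the function $\sum_ix_{Z_i}(w)=Y_Z(w)+O(\log m)$ is continuous and strictly decreasing. It equals $X$ at a unique $w^*$, and $w^*=\lambda+O((\log m)/m)$.

Form the coalitions $(Z_i,x_{Z_i}(w^*))$. All peers receive $w^*$, and providers of type $i$ receive $U_i(|Z_i|,w^*)=\pi_i(\lambda)+o(1)$. By (15), the total payoff is $\Phi(w^*)-O((\log m)^2/m)$. Since $\Phi(w^*)\ge F_Z(X)$, this gives the bound on the worth.

Suppose $(T,x)$ blocks. Then $\omega(T,x)>w^*$. If $|T|<t_0$, Lemma 4 gives a provider who loses.

If $|T|\ge t_0$, then $x<x_T(w^*)$. Let $i$ be the type of highest index in $T$. By Lemma 1, its members receive less than $\psi_i(T,w^*)$. This is at most $U_i(|Z_i|,w^*)$, by Lemma 3(a) if $T$ is pure and by Lemma 3(b) with $j_+=0$ otherwise. So these providers lose, a contradiction. ∎

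*Proof of Theorem 4(b).* Take a stable open structure. Its common wage $w$ is its base wage, so $w=\lambda+o(1)$. In particular, all peers are assigned.

Let $B$ be the set of providers in coalitions that have no peers or fewer than $t_0$ providers. By Lemma 6, $|B|=o(m)$. Let $Q$ consist of the $p\in B$ paid more than $\pi_p(\lambda)-\theta$. Put $Z_i'=Z_i\setminus Q$, so that $|Z_i'|\ge\varepsilon m/2\ge\eta m$.

We show by induction on $i$ that $Z_i'$ is the provider set of a coalition. Suppose this holds for all earlier types and fails for $i$. Consider any $p\in Z_i'$.

- If $p\in B$, it receives at most $\pi_i(\lambda)-\theta<U_i(|Z_i'|,w)$.
- Otherwise, $p$ lies in a coalition $(T,x_T(w))$ with $|T|\ge t_0$ and $T\cap B=\emptyset$. By induction, $T$ has no provider of higher index. Its type-$i$ members lie in $Z_i'$, and $T\ne Z_i'$. By Lemma 3, $p$ again receives less than $U_i(|Z_i'|,w)$.

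Since $k\ge2$, we have $x_{Z_i'}(w)\le|Z_i|(y_i(\lambda)+o(1))<X$. The blocking test now contradicts stability. This completes the induction.

It follows that $Q$ is a union of provider sets of coalitions. Its members have positive payoffs, so each of these coalitions has peers, pays the wage $w$, and has fewer than $t_0$ providers. Lemma 4 and the definition of $Q$ force $Q=\emptyset$.

The provider sets are thus $Z_1,\dots,Z_k$. Each has peers, because $|B|=o(m)$. Their peer masses are $x_{Z_i}(w)$ and sum to $X$. Hence $w=w^*$. ∎

*Proof of Theorem 4(c).* Take a stable structure with base wage $w$. By Lemma 6, it suffices to treat its ordinary coalitions. Let $(T,x)$ be one, with $t$ providers and wage $w'\ge w$. Then $w'\in I_3$ and $x=x_T(w')$.

Among the types with at least $\eta t$ members in $T$, let $i$ have the highest index. Let $T_0$ be the type-$i$ part of $T$, and define $j_+,j_-,j$ as in Lemma 3. Then $j_+\le k\eta t$.

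Suppose $j_->Mj_+$. By Lemma 3(b), the members of $T_0$ receive less than $U_i(|T_0|,w')$. Lemma 1 gives $\omega(T_0,x)\le\omega(T,x)=w'$, so $x_{T_0}(w')\le x$. The blocking test applies, contrary to stability. Hence

$$j\le(M+1)j_+\le(M+1)k\eta t .\tag{17}$$

We have $|\kappa_T-\kappa_i|\le Cj/t$. Choose $\eta$ so small that (17) makes this less than half the smallest gap between indices on $I_0$. Each of the $j_+$ providers of higher index then has $d_p(T)\le-c/t$. By (6) and $t_0\le t\le m$, such a provider receives at most

$$\pi_p(w')-c\,\frac{\log t}t\le\pi_p(w)-c\,\frac{\log m}m .$$

On the other hand, (15) gives, for every type $l$,

$$U_l(n_*,w)\ge\pi_l(w)-\frac{C\log m}{D^2m}.$$

The constants $c$ and $C$ here do not depend on $D$. Choose $D$ with $C/D^2<c$. Then all $j_+$ providers of higher index are poor.

By (17), the number of providers of $T$ outside type $i$ is at most $M+1$ times the number of poor providers in $T$. Summed over all ordinary coalitions, this is at most $(M+1)kn_*=O(\sqrt{m\log m})$. ∎
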